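# Tangent-Space Muon for LoRA: A Rank-Independent Oracle and a Polynomial Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muon-style optimizers for low-rank adaptation (LoRA) seek the spectral-norm steepest-descent direction in the tangent space of the rank-$r$ manifold. Existing methods relax this problem or approximate it without a guarantee of approaching its optimum. We give an inner loop that, in exact arithmetic, returns a feasible direction with at least a fraction $1-200/(\tau+6)^2$ of the optimal value after $\tau$ iterations, for every gradient and every rank. An iteration uses a constant number of matrix signs, inverse square roots and products of size at most $2r$. With restarts, relative accuracy $\varepsilon$ takes $O(\varepsilon^{-3/8})$ iterations. It takes $O(\kappa^2\log(1/\varepsilon))$ iterations when the singular values of the two one-sided gradients lie within a ratio $\kappa$. We also prove, without complexity assumptions, that a rank-independent cost cannot be logarithmic. At some rank, every division-free program needs $\min\{\kappa,1/\varepsilon\}^{c}$ matrix products, for a small absolute $c>0$ and large $\kappa$ and $1/\varepsilon$. Unconstrained Muon needs only $O(\log(\kappa/\varepsilon))$. The hard instances have exponentially large rank, and the upper and lower exponents do not match.

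## 1 Introduction

LoRA trains a residual $BA$ of rank $r$ on top of a frozen weight [1]. Muon replaces a matrix gradient by its polar factor, which is the steepest-descent direction in the spectral norm [2, 3]. Muon is practical because the Newton–Schulz iteration approximates this direction with logarithmically many matrix products.

To first order, a LoRA update lies in the tangent space $T$ of the fixed-rank manifold. The corresponding Muon direction therefore solves

$$
\nu=\max\{\langle G,X\rangle:\ X\in T,\ \|X\|_2\le1\},\tag{1}
$$

where $G$ is the gradient. Bogachev et al. [4] posed this problem. Andriianov, Veprikov and Beznosikov [5] built LoRA-TSD on the iteration $X\leftarrow\mathcal P_T(\operatorname{msign}X)$, and identified the missing optimality guarantee for this inner loop as their main limitation.

That iteration need not approach the optimum. For $r=1$ and $b>0$, it maps $\left(\begin{smallmatrix}a&b\\b&0\end{smallmatrix}\right)$ to a positive multiple of $\left(\begin{smallmatrix}a&2b\\2b&0\end{smallmatrix}\right)$. Started at $G=\left(\begin{smallmatrix}1&\beta\\\beta&0\end{smallmatrix}\right)$ with small $\beta>0$, it converges to a direction of value $2\beta$, although $\nu\ge1$.

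We ask whether (1) has a counterpart of Newton–Schulz, that is, a sequence of small matrix operations whose length does not depend on the rank. We show that it does, and that its length must be polynomial rather than logarithmic.

**Contributions.**

- We rewrite (1) exactly as a concave problem over a positive semidefinite cone. On the region that our iterates visit, its smoothness is an absolute constant in a metric built from the factor gradients.
- We obtain a feasible inner loop with relative error $200/(\tau+6)^2$ in exact arithmetic, with no assumption on the gradient. Restarts improve this to $O(\tau^{-8/3})$, and to a linear rate for well-conditioned gradients (Theorem 1).
- We prove that, at suitably large ranks, every accurate oracle for (1) has an exponentially large spectral-norm Lipschitz constant (Theorem 2).
- We deduce that the rank-independent number of matrix products is polynomial in $\min\{\kappa,1/\varepsilon\}$, up to logarithmic factors (Theorem 3).

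## 2 Related Work

**Spectral-norm optimizers for LoRA.** Riemannion [4] and sMuon [6] orthogonalize the tangent gradient once and project the result. This solves (1) within a constant factor after rescaling. LoRA-TSD [5] repeats the two operations. LoRA-Muon [7], iMuon [8] and PoLoRA [9] decouple the constraint and solve a different problem in closed form. We know of no earlier rank-independent rate for (1), and no earlier lower bound on its cost.

**Constrained spectral oracles.** On the Stiefel manifold, the analogue of (1) was first treated by dual ascent [10] and now has a closed form [11]. General convex solvers also apply to (1). The standard Euclidean analysis of a primal–dual method [12] gives $O(\sqrt r/\varepsilon)$ iterations.

**Square-root formulations.** Our objective is a matrix version of Nesterov's formulation of the Boolean quadratic relaxation [13], for which Zhao [14] proved a rate $O(\log n/\tau)$. Our normalization step is the map used in the iterations of Ježek, Řeháček and Fiurášek [15] and of Reimpell and Werner [16]. See [17, 18] for recent convergence results on such iterations. The lifting is a chordal decomposition [19]. The acceleration scheme is that of Auslender and Teboulle [20], and restarting under an error bound is classical [21].

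The new ingredients are the gradient-dependent shift and metric, the use of normalization to keep the iterates where the objective is smooth, and the error bound. The lower bound uses a new embedding of the Walsh–Hadamard transform into (1). Its last step, from Lipschitz constant to degree, is the usual polynomial method [22].

## 3 Method

### 3.1 Notation

**Tangent space.** Let $B\in\mathbb R^{m\times r}$ and $A\in\mathbb R^{r\times n}$ have rank $r$. Let $U$ and $V$ be orthonormal bases of $\operatorname{col}(B)$ and $\operatorname{row}(A)$. Then

$$T=\{X:(I-UU^\top)X(I-VV^\top)=0\}.$$

An *$\varepsilon$-step* is a feasible point of (1) with value at least $(1-\varepsilon)\nu$. The optimizer moves along its negative. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The matrix sign $\operatorname{msign}$ is the polar factor, with zero singular values left at zero.

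**Reduced form.** Put $H=U^\top GV$ and take polar decompositions

$$
U^\top G(I-VV^\top)=E_1O_1^\top,\qquad V^\top G^\top(I-UU^\top)=E_2O_2^\top .
$$

Here $E_i\succeq0$ is $r\times r$, and $O_i^\top$ is the matrix sign of the left-hand side. These matrices depend only on the factors and their gradients $B^\top G$ and $GA^\top$.

The matrices $[U,O_2]$ and $[V,O_1]$ are contractions. Hence $X\mapsto[U,O_2]X[V,O_1]^\top$ and its adjoint preserve feasibility and value between (1) and

$$
\nu=\max_{\|X\|_2\le1}\langle g,X\rangle,\qquad
g=\begin{pmatrix}H&E_1\\E_2&0\end{pmatrix},\quad
X=\begin{pmatrix}X_0&X_1\\X_2^\top&0\end{pmatrix}.\tag{2}
$$

We work with (2) from now on.

**Conditioning.** Define

$$\Sigma_1=(HH^\top+E_1^2)^{1/2},\qquad\Sigma_2=(H^\top H+E_2^2)^{1/2}.$$

Their eigenvalues are the singular values of the one-sided gradients $U^\top G$ and $GV$. The polar factors of the first block row and the first block column of $g$ are feasible, so

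$$\operatorname{tr}\Sigma_i\le\nu.\tag{3}$$

If $\Sigma_i$ is singular, we delete the coordinates in its kernel, on which the data vanish. This preserves $\nu$, and the proof of Theorem 1 does not need $H$ to be square. We may therefore assume $\Sigma_i\succ0$.

Let $\mathcal G_r(\kappa)$ be the set of reduced gradients with $\kappa^{-1}I\preceq\Sigma_1,\Sigma_2\preceq I$. The upper bound is a choice of scale.

### 3.2 Deriving the optimization problem

**Lifting.** Let $\mathbb S$ be the space of direct sums of three symmetric $2\times2$ block matrices. Label their diagonal blocks $(1,2)$, $(1,3)$ and $(2,4)$.

For $R\in\mathbb S$, let $\Phi(R)$ be block diagonal, with $u$-th block equal to the sum of the diagonal blocks of $R$ labelled $u$. The adjoint map $D\mapsto D^\sharp$ places $D_u$ in every position labelled $u$. It respects products, and

$$\Phi(D^\sharp RD^\sharp)=D\Phi(R)D,\qquad\|\Phi(R)\|_F^2\le2\|R\|_F^2.\tag{4}$$

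The set $\mathcal Y=\{Y\in\mathbb S:Y\succeq0,\ \Phi(Y)=I\}$ consists of the positive semidefinite matrices

$$
Y=\begin{pmatrix}P&X_0\\X_0^\top&Q\end{pmatrix}\oplus\begin{pmatrix}I-P&X_1\\X_1^\top&I\end{pmatrix}\oplus\begin{pmatrix}I-Q&X_2\\X_2^\top&I\end{pmatrix}.\tag{5}
$$

Let $X(Y)$ be the matrix in (2) with these blocks, and put

$$
K=\begin{pmatrix}0&H\\H^\top&0\end{pmatrix}\oplus\begin{pmatrix}0&E_1\\E_1&0\end{pmatrix}\oplus\begin{pmatrix}0&E_2\\E_2&0\end{pmatrix}.
$$

**Proposition 1 (Lifting).** *The map $Y\mapsto X(Y)$ sends $\mathcal Y$ onto the feasible set of (2), and $\langle K,Y\rangle=2\langle g,X(Y)\rangle$.*

**Removing the equality constraint.** Set

$$\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2,\Sigma_1,\Sigma_2),\qquad\Lambda=\Sigma^\sharp,\qquad C=7\Lambda+K.$$

Lemma 1 shows that $C\succ0$. For $R\succeq0$, define the concave function $\varphi$ and, when $\Phi(R)\succ0$, the normalization $\mathcal N$:

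$$
\varphi(R)=2\operatorname{tr}\Phi(R)^{1/2}-\langle C^{-1},R\rangle-7\operatorname{tr}\Sigma,\qquad
\mathcal N(R)=\bigl(\Phi(R)^{-1/2}\bigr)^\sharp R\,\bigl(\Phi(R)^{-1/2}\bigr)^\sharp .
$$

**Proposition 2 (Exact reformulation).**

1. *If $Y\in\mathcal Y$, then $\varphi(CYC)\ge\langle K,Y\rangle$.*
2. *If $R\succeq0$ and $\Phi(R)\succ0$, then $\mathcal N(R)\in\mathcal Y$ and $\langle K,\mathcal N(R)\rangle\ge\varphi(R)$.*

Thus maximizing $\varphi$ over the cone solves (2), and passing between the two problems loses no value.

### 3.3 Accelerated tangent oracle

Write $[M]_+=\tfrac12(M+M\operatorname{msign}M)$ for the positive part of a symmetric matrix. The default starting point is (5) with $P=Q=I/2$ and $X=0$.

> **Algorithm 1: Accelerated tangent oracle**
>
> Given $Y_0\in\mathcal Y$, set $Z_0=CY_0C$. For $t=0,\dots,\tau-1$, with $\theta=2/(t+7)$:
>
> 1. $M_t=(1-\theta)\,CY_tC+\theta Z_t$
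> 2. $\nabla_t=\bigl(\Phi(M_t)^{-1/2}\bigr)^\sharp-C^{-1}$
> 3. $Z_{t+1}=\Lambda^{3/4}\Bigl[\Lambda^{-3/4}Z_t\Lambda^{-3/4}+\frac{125}{\theta}\Lambda^{3/4}\nabla_t\Lambda^{3/4}\Bigr]_+\Lambda^{3/4}$
> 4. $Y_{t+1}=\mathcal N\bigl((1-\theta)\,CY_tC+\theta Z_{t+1}\bigr)$
>
> Return $X(Y_\tau)$.

**Discussion.** An iteration takes two inverse square roots, one matrix sign and a constant number of products. All matrices are block diagonal with blocks of size at most $2r$. Step 4 makes every iterate feasible. It also keeps the next evaluation point away from the singularity of the square root, which is what permits acceleration.

**Transformation invariance.** Changing the factorization of $BA$ changes $U$ and $V$ by orthogonal matrices. The default starting point and all four steps are equivariant under this change, so the direction in weight space is unchanged.

## 4 Theory

### 4.1 Convergence guarantees

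**Theorem 1 (Rank-independent rates).** *In exact arithmetic, the following hold for every $r$, every gradient and every $\varepsilon\in(0,1)$.*

1. *From the default starting point, Algorithm 1 returns a feasible $X$ with*
$$\langle g,X\rangle\ge\Bigl(1-\frac{200}{(\tau+6)^2}\Bigr)\nu .$$
2. *With a fixed restart schedule, it returns an $\varepsilon$-step in $O(\varepsilon^{-3/8})$ iterations.*
3. *If $g\in\mathcal G_r(\kappa)$, a schedule depending on $\kappa$ needs $O(\min\{\varepsilon^{-3/8},\,\kappa^2\log(2/\varepsilon)\})$ iterations.*

*All implied constants are absolute.*

**Remark.** By [5], $\|\mathcal P_T(Z)\|_2\le\sqrt2\|Z\|_2$, so $\nu\ge\|\mathcal P_T G\|_*/\sqrt2$. Every $\varepsilon$-step therefore satisfies the alignment assumption (A4) of [5] with $c_0=(1-\varepsilon)/\sqrt2$. Their outer convergence theorem then applies under its remaining assumptions.

### 4.2 Lower bounds

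Theorem 1 gives a polynomial cost. The next result shows that this is a property of the problem.

**Theorem 2 (Accurate oracles are unstable).** *There are absolute constants $c$ and $k_0$ with the following property. For every $k\ge k_0$ and $r=8(k+1)2^k$, there is a diagonal matrix $E$ with $(k+1)^{-512}I\preceq E\preceq I/4$ for which the following holds.*

*Let $\varepsilon\le k^{-c}$. Let $\mathcal O$ send each $H$ with $\|H\|_2\le1/2$ to an $\varepsilon$-step for (2) with $E_1=E_2=E$. Then:*

1. *The spectral-norm Lipschitz constant of $\mathcal O$ on $\{\|H\|_2\le1/3\}$ is at least $2^{k/2}/4$.*
2. *If $\mathcal O$ is polynomial in the entries of $H$, its degree is at least $2^{k/2}/24$.*

A *product program* is a straight-line program made of matrix products and arbitrary affine operations on entries. Its constants may depend on $r$, $\kappa$ and $\varepsilon$. Newton–Schulz on normalized inputs is an example.

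Let $\operatorname{Prod}(\varepsilon,\kappa)$ be the least integer such that, for every $r$, some program with at most that many products returns an $\varepsilon$-step on all of $\mathcal G_r(\kappa)$.

**Theorem 3 (Product complexity).** *There is an absolute $c>0$ such that*

$$
\min\{\kappa,1/\varepsilon\}^{c}\ \le\ \operatorname{Prod}(\varepsilon,\kappa)\ \le\ O\Bigl(\min\bigl\{\varepsilon^{-3/8},\ \kappa^2\log\tfrac2\varepsilon\bigr\}\,\log\tfrac{2\kappa}\varepsilon\Bigr).
$$

*The lower bound holds once $\min\{\kappa,1/\varepsilon\}$ exceeds an absolute constant. The upper bound holds for all $\kappa\ge1$ and $\varepsilon\in(0,1)$, and uses products of size $O(r)$.*

**Comparison with Muon.** Without the tangent constraint, $O(\log(2\kappa/\varepsilon))$ products suffice on the same class. That many Newton–Schulz steps bring every singular value above $\varepsilon/(4\kappa)$ into $[1-\varepsilon/2,1]$. The others contribute at most $\varepsilon r/(2\kappa)\le\varepsilon\|g\|_*/2$. For $\kappa=1/\varepsilon$, the tangent constraint therefore raises the rank-independent cost exponentially.

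**Scope of the lower bound.** Part 1 of Theorem 2 is not limited to polynomials. A composition of $\tau$ stages, each $\lambda$-Lipschitz in the spectral norm with $\lambda>1$, needs $\tau\ge(k/2-2)/\log_2\lambda$. This covers inverses and exact matrix signs of square matrices with controlled singular values.

The hard rank is exponential in $k$. The bounds therefore do not exclude programs whose length grows polylogarithmically with $r$.

## 5 Conclusion

The tangent-space Muon direction can be computed to any accuracy with a number of small matrix operations that depends on neither the rank nor the layer size. This gives the optimality guarantee left open in [5], through a different inner loop. Every rank-independent product program must pay polynomially in accuracy or conditioning.

The exact exponent remains open, and the one in our lower bound is very small. We have not optimized constants or run experiments. An exact oracle improves on one projected matrix sign by at most a constant factor in value, and we make no claim about downstream accuracy.

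## Appendix A: Proofs

### A.1 Preliminaries

We use the following standard facts [23]. Here $\lambda_i$ and $\sigma_i$ denote eigenvalues and singular values.

**(F1)** If $0\preceq M\preceq M'$, then $M^s\preceq M'^s$ for $s\in[0,1]$. Also $\operatorname{tr}(M\Delta M\Delta)\le\operatorname{tr}(M'\Delta M'\Delta)$ for symmetric $\Delta$.

**(F2)** Weyl's inequality gives $\sum_i|\lambda_i(M)|^{1/2}\le\sum_i\sigma_i(M)^{1/2}$. Hölder's inequality gives
$$\textstyle\sum_i\sigma_i(M_1M_2M_3)^{1/2}\le(\|M_1\|_F\|M_2\|_*\|M_3\|_F)^{1/2}.$$

**(F3)** If $\left(\begin{smallmatrix}M_1&N\\N^\top&M_2\end{smallmatrix}\right)\succeq0$, then $N=M_1^{1/2}JM_2^{1/2}$ for some $J$ with $\|J\|_2\le1$.

**(F4)** In an eigenbasis of $M\succ0$ with eigenvalues $m_i$,
$$-\frac{d^2}{ds^2}\,2\operatorname{tr}(M+s\Delta)^{1/2}\Big|_{s=0}=\sum_{i,j}\frac{\Delta_{ij}^2}{\sqrt{m_im_j}\,(\sqrt{m_i}+\sqrt{m_j})}.$$

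**Lemma 1.** *For $s\in[0,1]$ we have $\|\Lambda^{-s}K\Lambda^{s-1}\|_2\le1$. In particular, $C\succeq6\Lambda$. For every $Y\in\mathcal Y$,*
$$\Phi(KYK)\preceq\Sigma^2,\qquad\Phi(CYC)\succeq36\,\Sigma^2 .$$

*Proof.* The matrix $K^2$ is block diagonal, and $K^2\preceq\Lambda^2$ by inspection. By (F1), $\|\Lambda^{-s}|K|^s\|_2\le1$. The first claim follows from $K=|K|^s\operatorname{msign}(K)|K|^{1-s}$.

Next, since $0\preceq P,Q\preceq I$,

$$\Phi(KYK)=\operatorname{diag}\bigl(HQH^\top+E_1^2,\ H^\top PH+E_2^2,\ E_1(I-P)E_1,\ E_2(I-Q)E_2\bigr)\preceq\Sigma^2 .$$

For a vector $x$ supported in one block, the map $M\mapsto(x^\top\Phi(MYM)x)^{1/2}$ is a seminorm on $\mathbb S$. Its value is $7\|\Sigma x\|$ at $7\Lambda$ and at most $\|\Sigma x\|$ at $K$. Hence it is at least $6\|\Sigma x\|$ at $C$. ∎

### A.2 Proof of Proposition 1

The matrix (5) is positive semidefinite exactly when its first summand is, $P\preceq I-X_1X_1^\top$, and $Q\preceq I-X_2X_2^\top$. Such $P$ and $Q$ exist exactly when

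$$\begin{pmatrix}I-X_1X_1^\top&X_0\\X_0^\top&I-X_2X_2^\top\end{pmatrix}\succeq0 .$$

This is the Schur complement of $\left(\begin{smallmatrix}I&X\\X^\top&I\end{smallmatrix}\right)$ with respect to the coordinates of the second block row and second block column of $X$. The eliminated block is the identity, because the corner of $X$ vanishes. The condition is therefore equivalent to $\|X\|_2\le1$. The identity for the objective is immediate. ∎

### A.3 Proof of Proposition 2

For $Y\in\mathcal Y$ and block-diagonal $D$, we have $\langle C,Y\rangle=\langle K,Y\rangle+7\operatorname{tr}\Sigma$ and $\langle D^\sharp,Y\rangle=\operatorname{tr}D$.

For part 1, let $D=\Phi(CYC)^{1/2}$, which is invertible by Lemma 1. Then

$$0\le\bigl\langle(D^\sharp-C)(D^\sharp)^{-1}(D^\sharp-C),Y\bigr\rangle=2\operatorname{tr}D-2\langle C,Y\rangle .$$

Since $\langle C^{-1},CYC\rangle=\langle C,Y\rangle$, this is the claim.

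For part 2, let $D=\Phi(R)^{1/2}$ and $Y=\mathcal N(R)$. By (4), $Y\in\mathcal Y$, and $R=D^\sharp YD^\sharp$. The claim follows from

$$0\le\bigl\langle(D^\sharp-C)C^{-1}(D^\sharp-C),Y\bigr\rangle=\langle C^{-1},R\rangle-2\operatorname{tr}D+\langle C,Y\rangle .\qquad∎$$

### A.4 Setup for Theorem 1

Fix an optimal $Y^\star\in\mathcal Y$ and put $R^\star=CY^\star C$. Define

$$\|R\|_\Lambda=\|\Lambda^{-3/4}R\Lambda^{-3/4}\|_F,\qquad\gamma(Y)=\nu-\langle g,X(Y)\rangle,\qquad d(Y)=\|\Lambda^{1/4}(Y-Y^\star)\Lambda^{1/4}\|_F .$$

**Lemma 2 (Smoothness).** *If $\Phi(R)\succeq25\Sigma^2$ and $\Phi(R')\succeq25\Sigma^2$, then*
$$\varphi(R')\ge\varphi(R)+\langle\nabla\varphi(R),R'-R\rangle-\tfrac1{250}\|R'-R\|_\Lambda^2 .$$

*Proof.* Let $M$ lie on the segment from $\Phi(R)$ to $\Phi(R')$, and let $\Delta=\Phi(R'-R)$. By (F1), $M^{-3/4}\preceq5^{-3/2}\Sigma^{-3/2}$. By the arithmetic–geometric mean inequality, (F1) and (4), the quantity in (F4) is at most

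$$\tfrac12\operatorname{tr}(M^{-3/4}\Delta M^{-3/4}\Delta)\le\tfrac1{250}\|\Sigma^{-3/4}\Delta\Sigma^{-3/4}\|_F^2\le\tfrac1{125}\|R'-R\|_\Lambda^2 .$$

Integrate twice along the segment. ∎

**Lemma 3 (Certificate).** *Let $S_1,S_2\succ0$ be such that $J=S_1^{-1/2}HS_2^{-1/2}$ is a contraction, and put*
$$\bar\nu(S)=\tfrac12\textstyle\sum_{i=1}^2\operatorname{tr}(S_i+E_iS_i^{-1}E_i).$$
*For $Y\in\mathcal Y$, let $N_1=I-P-X_1X_1^\top\succeq0$ and $N_2=I-Q-X_2X_2^\top\succeq0$. Then*

$$
2\bigl(\bar\nu(S)-\langle g,X(Y)\rangle\bigr)\ge\|S_1^{1/2}X_0-JS_2^{1/2}Q\|_F^2+\sum_{i=1}^2\Bigl(\|S_i^{1/2}(X_i-S_i^{-1}E_i)\|_F^2+\langle S_i,N_i\rangle\Bigr).\tag{6}
$$

*Proof.* Expanding the squares shows that the left side minus the sum equals $\langle S_1,P\rangle+\langle S_2,Q\rangle-2\langle H,X_0\rangle$.

Factor the first summand of (5) as $P=\Psi_1\Psi_1^\top$, $Q=\Psi_2\Psi_2^\top$ and $X_0=\Psi_1\Psi_2^\top$. Since $\|J\|_2\le1$, the difference is at least $\|S_1^{1/2}\Psi_1-JS_2^{1/2}\Psi_2\|_F^2$. Multiplying inside this norm by the contraction $\Psi_2^\top$ on the right gives (6). ∎

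**Lemma 4 (Error bound).** *Every $Y\in\mathcal Y$ satisfies $d(Y)^2=O(\nu^{3/4}\gamma(Y)^{1/4})$. If $g\in\mathcal G_r(\kappa)$, then also $d(Y)^2=O(\kappa^4\gamma(Y))$.*

*Proof.* **The dual optimum.** The dual of $\max_{\mathcal Y}\langle K,Y\rangle$ is $\min\{\operatorname{tr}D:D^\sharp\succeq K\}$. Both problems are strictly feasible. Hence an optimal $D\succeq0$ exists, with $\operatorname{tr}D=2\nu$ and $D^\sharp Y^\star=KY^\star$. By Lemma 1, $D^2=\Phi(KY^\star K)\preceq\Sigma^2$, so $D\preceq\Sigma$.

Put $S_i=D_i$ for $i=1,2$. By (F3), there are contractions $J,J_1,J_2$ with $H=S_1^{1/2}JS_2^{1/2}$ and $E_i=S_i^{1/2}J_iD_{i+2}^{1/2}$. Therefore

$$
\Sigma_i^2=S_i^{1/2}\Omega_iS_i^{1/2},\qquad\Omega_1=JS_2J^\top+J_1D_3J_1^\top,\quad\Omega_2=J^\top S_1J+J_2D_4J_2^\top,\tag{7}
$$

with $\operatorname{tr}\Omega_i\le2\nu$. In particular $S_i\succ0$. Since $D_{i+2}\succeq E_iS_i^{-1}E_i$, we have $\bar\nu(S)\le\nu$, and Lemma 3 gives equality.

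**Differences.** The left side of (6) is now $2\gamma$, where $\gamma=\gamma(Y)\le2\nu$. All terms on the right vanish at $Y^\star$. Let $\Delta=Y-Y^\star$, and write $\Delta P,\Delta Q,\Delta X_i$ for the corresponding differences of blocks. For $i=1,2$,

$$
\begin{gathered}
\|S_i^{1/2}\Delta X_i\|_F^2\le2\gamma,\qquad\langle S_i,N_i\rangle\le2\gamma,\qquad\|S_1^{1/2}\Delta X_0-JS_2^{1/2}\Delta Q\|_F^2\le2\gamma,\\
\Delta P=-\Delta X_1X_1^\top-X_1^\star\Delta X_1^\top-N_1,\qquad\Delta Q=-\Delta X_2X_2^\top-X_2^\star\Delta X_2^\top-N_2 .
\end{gathered}\tag{8}
$$

**The first bound.** Let $\Theta=\operatorname{diag}(S_1,S_2,S_1,S_2)^\sharp$ and $\Omega=\operatorname{diag}(\Omega_1,\Omega_2,\Omega_1,\Omega_2)^\sharp$.

We have $\|S_i^{1/2}\|_F^2\le2\nu$, and $\|MM'\|_*\le\|M\|_F\|M'\|_F$ for all matrices. By (8), each of

$$S_i^{1/2}\Delta X_iS_i^{1/2},\qquad S_1^{1/2}\Delta PS_1^{1/2},\qquad S_2^{1/2}\Delta QS_2^{1/2},\qquad S_1^{1/2}\Delta X_0S_2^{1/2}$$

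has nuclear norm $O(\sqrt{\gamma\nu})$. For the last one, use the bound for the third. Hence $\|\Theta^{1/2}\Delta\Theta^{1/2}\|_*=O(\sqrt{\gamma\nu})$.

By (7), $\Omega^{1/2}\Theta^{1/2}=O'\Lambda$ for an orthogonal matrix $O'$, and $\operatorname{tr}\Omega\le12\nu$. Thus (F2) gives

$$\textstyle\sum_i\sigma_i(\Lambda\Delta\Lambda)^{1/2}\le\bigl(\operatorname{tr}\Omega\cdot\|\Theta^{1/2}\Delta\Theta^{1/2}\|_*\bigr)^{1/2}=O(\nu^{3/4}\gamma^{1/4}).$$

The squared eigenvalues of the symmetric matrix $\Lambda^{1/2}\Delta\Lambda^{1/2}$ are the eigenvalues of $\Lambda\Delta\Lambda\Delta$. Also $\|\Delta\|_2\le2$, since $0\preceq Y,Y^\star\preceq2I$. By (F2),

$$d(Y)^2\le\|\Delta\|_2\,\|\Lambda^{1/2}\Delta\Lambda^{1/2}\|_*\le\|\Delta\|_2^{3/2}\textstyle\sum_i\sigma_i(\Lambda\Delta\Lambda)^{1/2}=O(\nu^{3/4}\gamma^{1/4}).$$

**The second bound.** On $\mathcal G_r(\kappa)$ we have $D\preceq I$, so $\Omega_i\preceq2I$. Then (7) gives $S_i\succeq I/(2\kappa^2)$.

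Since $0\preceq N_i\preceq I$, we have $\|N_i\|_F^2\le\operatorname{tr}N_i$. By (8), the squared Frobenius norms of $\Delta X_1$, $\Delta X_2$, $\Delta P$ and $\Delta Q$ are $O(\kappa^2\gamma)$. Consequently $\|\Delta X_0\|_F^2=O(\kappa^4\gamma)$. Finally, $d(Y)\le\|\Delta\|_F$. ∎

### A.5 Proof of Theorem 1

**One iteration.** Suppose that $Y_t\in\mathcal Y$ and $Z_t\succeq0$. Write $\gamma_t=\gamma(Y_t)$, $R_t=CY_tC$ and $M'=(1-\theta)R_t+\theta Z_{t+1}$.

Since $\theta\le2/7$ and $Z_t,Z_{t+1}\succeq0$, Lemma 1 gives $\Phi(M_t),\Phi(M')\succeq25\Sigma^2$. The iteration is therefore well defined, and $Y_{t+1}\in\mathcal Y$.

We have $\nabla_t=\nabla\varphi(M_t)$. Let $\ell(R)=\varphi(M_t)+\langle\nabla_t,R-M_t\rangle$, so that $\ell\ge\varphi$ by concavity. Step 3 maximizes $\ell(Z)-\frac\theta{250}\|Z-Z_t\|_\Lambda^2$ over $Z\succeq0$. By strong concavity,

$$\ell(Z_{t+1})-\tfrac\theta{250}\|Z_{t+1}-Z_t\|_\Lambda^2\ge\ell(R^\star)-\tfrac\theta{250}\bigl(\|Z_t-R^\star\|_\Lambda^2-\|Z_{t+1}-R^\star\|_\Lambda^2\bigr).$$

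Proposition 2 and Lemma 2 give

$$2(\nu-\gamma_{t+1})\ge\varphi(M')\ge(1-\theta)\ell(R_t)+\theta\Bigl(\ell(Z_{t+1})-\tfrac\theta{250}\|Z_{t+1}-Z_t\|_\Lambda^2\Bigr).$$

Proposition 2 also gives $\ell(R_t)\ge2(\nu-\gamma_t)$ and $\ell(R^\star)\ge2\nu$. Combine these inequalities, multiply by $2/\theta^2$, and use $(t+5)(t+7)\le(t+6)^2$. The potential

$$\mathcal E_t=(t+6)^2\gamma_t+\tfrac1{125}\|Z_t-R^\star\|_\Lambda^2\tag{9}$$

then satisfies $\mathcal E_{t+1}\le\mathcal E_t$.

By Lemma 1, $\|\Lambda^{-3/4}C\Lambda^{-1/4}\|_2\le8$, so $\|Z_0-R^\star\|_\Lambda\le64\,d(Y_0)$. Hence

$$\gamma_\tau\le\frac{36\,\gamma(Y_0)+32.8\,d(Y_0)^2}{(\tau+6)^2}.\tag{10}$$

**Part 1.** At the default starting point, $\gamma(Y_0)=\nu$. With $\Delta=Y^\star-Y_0$, the Cauchy–Schwarz inequality gives

$$d(Y_0)^2\le\operatorname{tr}(\Lambda\Delta^2)=\langle\Sigma,\Phi(\Delta^2)\rangle .$$

In terms of the blocks of $Y^\star$, the first block of $\Phi(\Delta^2)$ is

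$$2(P-I/2)^2+X_0X_0^\top+X_1X_1^\top\preceq\tfrac32I,$$

and the second obeys the same bound. The last two blocks are $X_i^\top X_i\preceq I$. By (3), $d(Y_0)^2\le5\nu$. Substituting in (10) gives $\gamma_\tau\le200\nu/(\tau+6)^2$.

**Parts 2 and 3.** Run stages $j=0,\dots,\lceil\log_2(1/\varepsilon)\rceil-1$, each starting from the last $Y$ of the previous stage. Suppose that stage $j$ starts with $\gamma\le2^{-j}\nu$. Lemma 4 gives

$$d^2=O\bigl(2^{-j}\nu\min\{2^{3j/4},\kappa^4\}\bigr),$$

where we take $\kappa=\infty$ in part 2. By (10), $\tau_j=\lceil c\min\{2^{3j/8},\kappa^2\}\rceil$ iterations, for an absolute constant $c$, reduce $\gamma$ to at most $2^{-j-2}\nu$. Induction and summation of the $\tau_j$ prove both parts. ∎

### A.6 Setup for Theorem 2

We construct gradients that depend stably on a vector $b$, but whose near-optimal steps reveal the Walsh–Hadamard transform of $b$. Throughout, $k$ is large, and

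$$\omega=(k+1)^3,\qquad\eta=(k+1)^{-8},\qquad\alpha=\eta^{64}.$$

**A sparse linear system.** Let $\mathcal I=\{0,\dots,k\}\times\{0,1\}^k$. Define $\mathsf L$ on $\mathbb R^{\mathcal I}$ by $(\mathsf Lz)(0,x)=z(0,x)$ and, for $l\ge1$,

$$(\mathsf Lz)(l,x)=z(l,x)-2^{-1/2}\bigl(z(l-1,x^{l\to0})+(-1)^{x_l}z(l-1,x^{l\to1})\bigr).$$

Here $x^{l\to a}$ is $x$ with bit $l$ set to $a$. The map from layer $l-1$ to layer $l$ is orthogonal, so $\|\mathsf L^{-1}\|_2\le k+1$.

For $b\in[-1,1]^{2^k}$, let $\beta\in\mathbb R^{\mathcal I}$ equal $b$ on layer $k$ and vanish elsewhere. Put $y=\mathsf L^{-\top}\beta$ and $z=\mathsf L^{-1}y$. Layer $0$ of $y$ is the Walsh–Hadamard transform of $b$:

$$y(0,x)=2^{-k/2}\textstyle\sum_u(-1)^{x\cdot u}b_u .\tag{11}$$

Call $b$ *good* if $\|z\|_\infty\le\omega$. Each entry of $z$ is a linear form in $b$ with Euclidean norm at most $(k+1)^2$. For uniform $b$, Hoeffding's inequality bounds the probability that $b$ is not good by $2(k+1)2^ke^{-(k+1)^2/2}\le1/400$.

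**A matrix encoding.** Color row $(l,x)$ of $\mathsf L$ by $(l\bmod2,\,x_l)$, with $x_0=0$. Rows of the same color have disjoint supports, each of size at most three.

Enumerate the support of row $i$ as $h_1,h_2,\dots$. For $s\in\{\pm1\}^3$ with $s_1=1$, and for $\sigma\in\{\pm1\}$, define a vector in $\mathbb R^{\mathcal I\times\{\pm1\}}$ by

$$v_{i,s,\sigma}=\textstyle\sum_qs_q\,|\mathsf L_{ih_q}|^{1/2}\,\mathbf e_{(h_q,\ \sigma\operatorname{sgn}\mathsf L_{ih_q})}.$$

Number the 32 triples (color, $s$, $\sigma$) by $j=1,\dots,32$. Let $a_j$ have as columns the vectors $v_{i,s,\sigma}$ with $i$ of that color. Then $\|a_j\|_2^2\le3$, and the total number of columns is $r=8(k+1)2^k$.

Let $\mathsf Z$ be diagonal with entry $\omega+\sigma z_h$ at $(h,\sigma)$. For good $b$, we have $0\preceq\mathsf Z\preceq2\omega I$. Put $w_i=\sum_h|\mathsf L_{ih}|$. Disjointness of supports gives

$$a_j^\top\mathsf Za_j=\operatorname{diag}(\omega w_i+\sigma y_i)_i.\tag{12}$$

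Summing over the four choices of $s$ cancels the off-diagonal entries of $v_{i,s,\sigma}v_{i,s,\sigma}^\top$. Hence $\sum_ja_ja_j^\top\succeq4I$. Using $\mathsf L^\top y=\beta$, we also obtain

$$\tfrac12\textstyle\sum_ja_j(a_j^\top\mathsf Za_j)a_j^\top=\mathsf D(b):=\operatorname{diag}\Bigl(2\omega\sum_i|\mathsf L_{ih}|w_i+2\sigma\beta_h\Bigr)_{(h,\sigma)}.\tag{13}$$

**The gradient.** Let $\lambda_j=\eta^{2j}$ and $E=\bigoplus_j\lambda_jI$, with one coordinate for each column of $a_j$. Then $\alpha I\preceq E\preceq I/4$.

Let $\mathsf V$ be the matrix with block rows $\lambda_j^{-1/4}a_j^\top$, and let $\Pi$ be the projector onto its range. Since $\mathsf V^\top\mathsf V\succeq4I$, the pseudoinverse satisfies $\|\mathsf V^+\|_2\le1/2$.

Put $\mathsf P=\mathsf V\mathsf Z\mathsf V^\top$. Let $\Gamma'$ solve $E^{-1}\Gamma'+\Gamma'E^{-1}=\mathsf P$, and let $\Gamma$ be its block-diagonal part. Explicitly,

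$$\Gamma'_{jl}=\frac{(\lambda_j\lambda_l)^{3/4}}{\lambda_j+\lambda_l}\,a_j^\top\mathsf Za_l,\qquad\Gamma_{jj}=\tfrac12\lambda_j^{1/2}a_j^\top\mathsf Za_j .$$

For $j\ne l$ we have $\sqrt{\lambda_j\lambda_l}/(\lambda_j+\lambda_l)\le\eta$. For good $b$, this gives

$$\|E^{-1/2}(\Gamma-\Gamma')\|_F^2\le\eta\textstyle\sum_{j\ne l}\|a_j^\top\mathsf Za_l\|_F^2=O(\eta\omega^2r).\tag{14}$$

By (13), $\mathsf V^\top\Gamma\mathsf V=\mathsf D(b)$, so $\Pi\Gamma\Pi=(\mathsf V^+)^\top\mathsf D(b)\mathsf V^+$. Define

$$H(b)=E+\rho\,\Pi\Gamma\Pi-\alpha(I-\Pi),\qquad\rho=\alpha^{c_1},$$

where $c_1$ is a sufficiently large absolute constant. For all $b,b'$ in the cube,

$$\|H(b)\|_2\le\tfrac13,\qquad\|H(b)-H(b')\|_2\le\tfrac\rho2\|b-b'\|_\infty.\tag{15}$$

**Lemma 5 (Decoding).** *Let $b$ be good, and let $X$ be an $\varepsilon$-step for $H(b)$ and $E_1=E_2=E$, with $\varepsilon\le\rho^3$. Then*

$$\bigl\|\rho^{-1}E^{1/2}(I-X_1)-E^{-1/2}\Gamma\bigr\|_F^2=O(r/k^2).$$

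*Proof.* Write $O^*(\xi)$ for a scalar, or a matrix in spectral norm, bounded by $\alpha^{-c}\xi$. The absolute constant $c$ does not depend on $c_1$. The matrices $\mathsf P$, $\Gamma$, $\Gamma'$ and $E^{-1}$ are all $O^*(1)$.

**A dual point.** Let $S=E+\rho\Gamma+\zeta I$ with $\zeta=2\rho^2\|\Gamma\|_2^2/\alpha$. We may assume $\rho\|\Gamma\|_2\le\alpha/2$, so that $S\succeq E/2$ and $S+H\succeq0$. Moreover,

$$S-H=\rho(\Gamma-\Pi\Gamma\Pi)+\alpha(I-\Pi)+\zeta I\succeq0 .$$

Indeed, in the splitting given by $\Pi$, the diagonal blocks are $\zeta I$ and a matrix $\succeq\alpha I/2$, and the off-diagonal block has norm at most $\rho\|\Gamma\|_2$.

Thus Lemma 3 applies with $S_1=S_2=S$, and

$$\bar\nu(S)=2\operatorname{tr}E+\operatorname{tr}\bigl((S-E)S^{-1}(S-E)\bigr)=2\operatorname{tr}E+\rho^2\operatorname{tr}(\Gamma E^{-1}\Gamma)+O^*(\rho^3r).$$

**A primal point.** Let $\mathsf M=E^{-1}\Gamma'$, so that $\mathsf M+\mathsf M^\top=\mathsf P\succeq0$. Put $X_1'=I-\rho\mathsf M-\tfrac12\rho^2\mathsf M\mathsf M^\top$. Then

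$$X_1'X_1'^\top=I-\rho\mathsf P+O^*(\rho^3).$$

By Schur complements, the symmetric matrix $X'=\left(\begin{smallmatrix}\rho\mathsf P&X_1'\\X_1'^\top&0\end{smallmatrix}\right)$ has norm at most $1+O^*(\rho^3)$.

We have $\mathsf P=\Pi\mathsf P\Pi$, $\langle E,\mathsf P\rangle=2\operatorname{tr}\Gamma'$ and $\langle\Gamma,\mathsf P\rangle=2\operatorname{tr}(\Gamma E^{-1}\Gamma')$. The terms linear in $\rho$ therefore cancel, leaving

$$\langle g,X'\rangle=2\operatorname{tr}E+\rho^2\bigl(2\operatorname{tr}(\Gamma E^{-1}\Gamma')-\operatorname{tr}(\Gamma'E^{-1}\Gamma')\bigr).$$

**The gap.** Rescale $X'$ to be feasible and subtract its value from $\bar\nu(S)$. Since $\nu\le r$, this gives

$$\bar\nu(S)-\langle g,X\rangle\le\rho^2\|E^{-1/2}(\Gamma-\Gamma')\|_F^2+O^*(\rho^3r)+\varepsilon r.$$

By Proposition 1 and (6), twice this quantity bounds $\|S^{1/2}(X_1-S^{-1}E)\|_F^2$.

Now use $S\succeq E/2$, the expansion $S^{-1}E=I-\rho E^{-1}\Gamma+O^*(\rho^2)$, and (14). The quantity in the lemma is at most $O(\eta\omega^2r)+O^*(\rho r)$. Here $\eta\omega^2=(k+1)^{-2}$, and the second term is smaller for large $c_1$. ∎

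### A.7 Proof of Theorem 2

Choose $c$ so that $k^{-c}\le\rho^3$. Let $L$ be the Lipschitz constant in part 1, which we may assume finite.

Fix a class $j$ with color $(0,0)$ and $\sigma=1$. Each row $(0,x)$ has $w_{(0,x)}=1$ and gives a coordinate $i(x)$ in this class. Define

$$\hat y_x(b)=2\rho^{-1}\lambda_j^{1/2}\bigl(1-(X_1)_{i(x),i(x)}\bigr)-\omega,\qquad X=\mathcal O(H(b)).$$

By (15), $\hat y_x$ is $L$-Lipschitz for the $\ell_\infty$ norm on the cube. Write $y_x=y(0,x)$. By (12) and Lemma 5, every good $b$ satisfies

$$2^{-k}\textstyle\sum_x(\hat y_x-y_x)^2=O(1/k)\le1/100 .$$

Let $\chi$ be the projection of $\mathbb R$ onto $[-1,1]$, and put $f_x=\chi(\hat y_x)$. Take $b$ and $x$ independent and uniform. Then

$$\mathbb E(f_x-\chi(y_x))^2\le\tfrac1{100}+\tfrac4{400}=\tfrac1{50}.$$

By (11), $\mathbb Ey_x^2=1/3$ and $\mathbb Ey_x^4\le1/3$. Since $s\chi(s)\ge s^2-s^4/4$ for all real $s$,

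$$\mathbb E[f_xy_x]\ge\tfrac14-\sqrt{\tfrac1{150}}\ge\tfrac18 .$$

For fixed $x$, integration by parts gives $\mathbb E[b_uf_x]=\mathbb E[\tfrac12(1-b_u^2)\,\partial_uf_x]$. The Lipschitz bound gives $\|\nabla f_x\|_1\le L$ almost everywhere. By (11),

$$\mathbb E[f_xy_x]\le2^{-k/2}\textstyle\sum_u|\mathbb E[b_uf_x]|\le2^{-k/2}L/2 .$$

Hence $L\ge2^{k/2}/4$, which proves part 1.

For part 2, let $\mathcal O$ have degree $q$. Take $\|H\|_2\le1/3$, $\|\Delta\|_2=1/6$, and unit vectors $u,v$. By feasibility, $p(s)=u^\top\mathcal O(H+s\Delta)v$ is bounded by $1$ on $[-1,1]$. Bernstein's inequality for such polynomials states that $|p'(0)|\le q$. Thus $L\le6q$, and part 1 applies. ∎

### A.8 Proof of Theorem 3

**Lower bound.** Every gradient in Theorem 2 belongs to $\mathcal G_r((k+1)^{512})$. A program with $\tau$ products has degree at most $2^\tau$. It therefore needs $\tau\ge k/2-5$ whenever $k\ge k_0$, $(k+1)^{512}\le\kappa$ and $\varepsilon\le k^{-c}$, with $c$ from Theorem 2. Take $k$ to be the integer part of a small fixed power of $\min\{\kappa,1/\varepsilon\}$.

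**Upper bound.** We run the restarted algorithm for accuracy $\varepsilon/2$ with approximate matrix functions. Write $\mathfrak p$ for quantities bounded by $(2\kappa/\varepsilon)^{O(1)}$, independently of $r$.

Newton–Schulz iterations [24] compute each of the following to spectral error $\delta$ with $O(\log(\mathfrak p/\delta))$ products:

- the inverse square root of a symmetric matrix with spectrum in $[1/\mathfrak p,\mathfrak p]$;
- the positive part of a symmetric matrix of norm at most $\mathfrak p$.

For the positive part, eigenvalues smaller than $\delta$ in modulus need not be resolved. We add $\delta I$ to that approximation so that it is positive semidefinite. Repeated inverse square roots give symmetric approximations of $\Lambda^{\pm3/4}$, $C$ and $C^{-1}$.

Store $\tilde Z_t=\Lambda^{-3/4}Z_t\Lambda^{-3/4}$ in place of $Z_t$, and denote the computed $Y$-iterate by $\hat Y_t$. Both are exactly positive semidefinite, since they arise from congruences, nonnegative combinations and the approximate positive part.

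Let $Y_{t+1}\in\mathcal Y$ be the exact normalization of the *computed* argument in step 4. Evaluating that inverse square root to error $\delta/\mathfrak p$ ensures $\|\hat Y_{t+1}-Y_{t+1}\|_2\le\delta$. In particular, infeasibility does not accumulate.

For $\delta\le1/\mathfrak p$, induction shows that the arguments of the inverse square roots in steps 2 and 4 are $\succeq24\Sigma^2$. Hence $\|\tilde Z_t\|_2$ grows by at most $\mathfrak p$ per iteration. There are at most $\mathfrak p$ iterations, so all matrices have norm at most $\mathfrak p$.

On these ranges, each operation is $\mathfrak p$-Lipschitz in the Frobenius norm. Thus $(Y_{t+1},\tilde Z_{t+1})$ lies within Frobenius distance $\mathfrak p\delta\sqrt r$ of one exact iteration from $(Y_t,\tilde Z_t)$. The one-iteration inequality in Section A.5 holds from any $Y_t\in\mathcal Y$ and $Z_t\succeq0$. Since $\nu\ge r/\kappa$ by (3), the potential (9) satisfies

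$$\mathcal E_{t+1}\le\mathcal E_t+\mathfrak p\delta r\le\mathcal E_t+\mathfrak p\delta\nu .$$

The initialization of $\tilde Z_0$ adds an error of the same order. For a suitable $\delta=1/\mathfrak p$, stage $j$ still ends with $\gamma\le2^{-j-1}\nu$. After the last stage, $X(\hat Y)/(1+3\delta)$ is an $\varepsilon$-step. Each iteration uses $O(\log(2\kappa/\varepsilon))$ products, and Theorem 1 bounds the number of iterations. ∎
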